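\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{pb}{Problem}
\newtheorem{de}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\su{\mathfrak{su}}
\def\SU{\mathrm{SU}}
\def\O{\mathcal{O}}
\def\H{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\ad{\mathrm{ad}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\tr{\mathrm{tr}}
\def\Id{\mathrm{Id}}
\def\End{\mathrm{End}_{\rho_0}}
\def\e{\varepsilon}
\def\mt{\mathfrak{t}}
\def\mm{\mathfrak{m}}
\def\mk{\mathfrak{k}}
\title{Traps at infinity for the gradient flow of quantum control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient search is widely expected to optimize a quantum observable when the system is controllable, the field is unconstrained and no control is singular. We show that this is false, already with one control field. In each dimension $n\geq48$ and for each sufficiently large final time, we construct a pure-state transfer problem with these three properties in which the gradient flow, started anywhere near the zero field, tends to infinity while the fidelity stays below any prescribed positive level. No continuous ascent path does better. For mixed states in dimension $n\geq5$, we obtain divergence at a suboptimal value for an open set of Hamiltonians, states and observables, inside an invariant region that contains no singular control. The systems depend on the final time, but their controllability time is bounded independently of it.
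\end{abstract}

\section{Introduction}

Fields that steer quantum systems are commonly designed by gradient ascent, and the method succeeds remarkably often. The theory of control landscapes, initiated in \cite{RHR}, explains this by three assumptions: the system is controllable, the field is unconstrained, and the end-point map has full rank. They imply that every local maximum is global. They are also regularly taken to imply that a gradient search reaches the optimum; see \cite[Sec. 1.4]{RRW} and \cite{Riv}. This paper is about the second implication.

The propagator of a closed $n$-level system driven by one field satisfies
\begin{equation}\label{sys}
\dot U(t)=(H_0+u(t)H_1)U(t),\qquad U(0)=\Id,
\end{equation}
with $H_0,H_1\in\su(n)$ and $u\in\H:=L^2([0,T],\R)$. We call \eqref{sys} \emph{controllable in time $T_0$} if every element of $\SU(n)$ equals $U(T_0)$ for some control. The same then holds at all later times. Given a density matrix $\rho_0$ with unitary orbit $\O(\rho_0)$, the end-point map is
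$$\End:\H\to\O(\rho_0),\qquad \End(u)=U(T)\rho_0U(T)^\dagger.$$
A control is \emph{regular} if $d\End(u)$ is onto, and \emph{singular} otherwise.

\begin{pb}\label{pb}
For a Hermitian matrix $\theta$, put $J(\rho):=\tr(\rho\theta)$. Maximize $\cJ:=J\circ\End$ over $\H$.
\end{pb}

Long and Rabitz \cite{LR} studied Problem \ref{pb} through the flow
\begin{equation}\label{flow}
\frac{d\Pi}{ds}=\nabla\cJ(\Pi(s)),\qquad \Pi(0)=u_0,
\end{equation}
for controllable systems, under two hypotheses:
\begin{itemize}
\item[({\bf H1})] the spectra of $\rho_0$ and $\theta$ are simple;
\item[({\bf H2})] no element of $\H$ is singular.
\end{itemize}
Their main theorem asserts that every solution converges, and that almost every solution converges to a global maximum. Hypothesis ({\bf H1}) is introduced there as a simplification, and the analysis is said to cover state transitions as well.

Later criticism of landscape theory has been aimed mostly at ({\bf H2}). Singular critical points were examined in \cite{Wu}. They can be traps to second or higher order \cite{PT,PV} and can have a negative definite Hessian \cite{dFS}. An argument for their generic absence was proposed in \cite{RRW} and disputed in \cite{Zh}. None of this bears on what happens when ({\bf H2}) holds. Closest to that question, Wiedmann et al.\ \cite{Wie} consider analytic, locally surjective, finite dimensional parametrizations with bounded generators. They prove that almost every gradient descent with small steps either reaches the optimum or diverges, and they leave the second alternative open. In motion planning, divergence is excluded by quantitative lower bounds on the Gramian at large controls \cite{Chi,GS}.

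We prove that divergence does occur, for a topological reason.

\begin{de}\label{trap}
A \emph{trap at infinity} is a connected component $\Omega$ of a set $\{\cJ>c\}$ such that $\sup_\Omega\cJ<\sup_\H\cJ$ and $\Vert\Pi(s)\Vert_\H\to\infty$ for every $u_0\in\Omega$.
\end{de}

Such a set is open. A continuous path along which $\cJ$ does not decrease cannot leave it. It therefore defeats every continuous ascent method, whatever metric or higher derivatives the method uses.

Our first result, Theorem \ref{main}, concerns pure states with $n\geq48$. It gives controllable systems satisfying ({\bf H2}) on all of $\H$ for which the zero control lies in a trap at infinity of arbitrarily low fidelity. The second, Theorem \ref{robust}, concerns ensembles satisfying ({\bf H1}) with $n\geq5$. It gives a trap at infinity, made of regular controls only, for an open set of data $(H_0,H_1,\rho_0,\theta)$. In both theorems $T$ may be an arbitrarily large multiple of the controllability time, and the system is chosen after $T$.

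\begin{rem}
Global regularity has to be understood for the state, as in \cite{LR}. For the propagator it never holds. Indeed, for a controllable system, choose the constant control $u$ for which $P:=H_0+uH_1\neq0$ is orthogonal to $H_1$. Then $P$ is orthogonal to $U(t)^\dagger H_1U(t)$ for all $t$.
\end{rem}

Section \ref{prel} collects properties of the end-point map and a fact about nodal lines in the plane. The two theorems are stated and proved in Section \ref{sec:flow}. Section \ref{concl} lists the questions that remain, and a second-order estimate is deferred to the Appendix.

\section{Preliminary results}\label{prel}

\subsection{The end-point map}

We use $\langle X,Y\rangle:=\tr(X^\dagger Y)$ on $\su(n)$ and $\langle x,y\rangle:=x^\dagger y$ on $\C^n$. The associated norms are written $|\cdot|$, and $\Vert\cdot\Vert$ is the operator norm. Throughout,
$$\varphi(t):=\int_0^tu(t')\,dt'.$$
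The derivative of $U(T)$ in the direction $v$ is $U(T)\int_0^Tv\,U^\dagger H_1U\,dt$. Hence
\begin{equation}\label{grad}
\nabla\cJ(u)(t)=\tr\big(U(t)^\dagger H_1U(t)\,[\rho_0,U(T)^\dagger\theta U(T)]\big).
\end{equation}
Let $\mathfrak p(\rho_0)$ be the orthogonal complement in $\su(n)$ of the centralizer of $\rho_0$. As in \cite{LR}, $u$ is singular if and only if some nonzero $P\in\mathfrak p(\rho_0)$ satisfies
\begin{equation}\label{sing}
\langle P,U(t)^\dagger H_1U(t)\rangle=0,\qquad t\in[0,T].
\end{equation}
A regular control is critical for $\cJ$ if and only if $[\End(u),\theta]=0$.

\begin{lemma}\label{basic}
(i) If $u_k$ converges weakly to $u$, then $\varphi_k\to\varphi$ and $U_k\to U$ uniformly on $[0,T]$.

(ii) Replacing $H_0$ by $H_0'$ changes $U(t)$ by at most $t\Vert H_0-H_0'\Vert$, whatever the control.

(iii) $\nabla\cJ$ is bounded and Lipschitz on $\H$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{basic}]
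In (i) the $\varphi_k$ are equicontinuous and converge pointwise. Following Goh \cite{Goh}, write $U=e^{\varphi H_1}Y$. Then $\dot Y=e^{-\varphi H_1}H_0e^{\varphi H_1}Y$, which gives the convergence of $U_k$. Two unitary evolutions differ by at most the $L^1$ distance of their generators. This proves (ii) and, with \eqref{grad}, (iii).
\end{proof}

\subsection{Nodal lines of three plane waves}

Set $(\alpha_0,\alpha_1,\alpha_2):=(0,1,3)$ and $(d_0,d_1,d_2):=(0,0,1)$. On the plane with coordinates $(\tau,\varphi)$, let $p_c:=\alpha_c\varphi+d_c\tau$. Any two of the three differences $p_c-p_{c'}$, $c<c'$, form a system of linear coordinates. For $\beta=(\beta_{01},\beta_{02},\beta_{12})\in\C^3$, define
$$F_\beta(\tau,\varphi):=\sum_{c<c'}(\alpha_c-\alpha_{c'})\,\im\big(\beta_{cc'}e^{i(p_c-p_{c'})}\big).$$

\begin{de}
The triple $\beta$ is \emph{$(\gamma,\ell)$-blocking} if there is no continuous path in $\{|F_\beta|\leq\gamma\}$ along which $\tau$ is nondecreasing and whose end points are at distance at least $\ell$. It is \emph{blocking} if this holds for some $\gamma,\ell>0$.
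\end{de}

All triples close to a $(2\gamma,\ell)$-blocking one are $(\gamma,\ell)$-blocking. Thus the blocking triples form an open cone, and common constants can be chosen on any compact subset of it.

\begin{lemma}\label{block}
(i) Suppose one entry of $\beta$ is zero. Then $\beta$ is blocking whenever the ratio of the moduli of the other two lies in a certain nonempty open interval, which depends only on the position of the zero.

(ii) Given two nonzero entries, the third can be chosen so that $\beta$ is blocking.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{block}]
(i) In suitable affine coordinates, $F_\beta=a\cos x+b\cos y$, with $\partial_\varphi x=m$, $\partial_\varphi y=m'$ and $0<m<m'$. Here we use that the numbers $|\alpha_c-\alpha_{c'}|$ are distinct. Assume
$$m/m'<b/a<1.$$
For small $\gamma$, a path in $\{|F_\beta|\leq\gamma\}$ stays within $O(\gamma)$ of a single curve
$$x=q(y):=\pm\arccos\big(-\tfrac ba\cos y\big)+2\pi j.$$
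The function $m'x-my$ is an affine function of $\tau$ alone, so it is monotone along the path. It equals $m'q(y)-my+O(\gamma)$ there.

Since $q'$ takes both values $\pm b/a$, the derivative $m'q'-m$ takes both signs in each period. If the end points are far enough apart, $y$ runs through several periods. In doing so it crosses, in the same direction, an interval where $m'q(y)-my$ rises by a fixed amount and one where it falls by a fixed amount. For small $\gamma$ this contradicts monotonicity.

(ii) Choose affine coordinates in which the two given terms are $b\cos y$ and $-b'\cos(y-x)$, with $b,b'>0$. The third term is then an arbitrary sinusoid in $x$. Take it to be $a\cos x$ with $a^2=b^2+b'^2$. Then
$$F_\beta=a\cos x+\re\big(e^{iy}w(x)\big),\qquad w(x):=b-b'e^{-ix},$$
and $|w|^2=a^2-2bb'\cos x$.

On the lines $x\in2\pi\Z$ we have $F_\beta\geq a-|b-b'|>0$. The argument of $w$ has a continuous determination on $(0,2\pi)$, which extends to $[0,2\pi]$. On the curve $y=-\arg w(x)$ we have $F_\beta=a\cos x+|w|>0$, since $|w|>a$ when $\cos x<0$. The lines and the $(2\pi\Z)^2$-translates of this curve cut the plane into cells of bounded diameter. On their boundaries $F_\beta$ has a positive lower bound, so for small $\gamma$ a path in $\{|F_\beta|\leq\gamma\}$ stays in one cell.
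\end{proof}

\section{Gradient flow in $\H$}\label{sec:flow}

\subsection{A criterion for divergence}

\begin{prop}\label{crit}
Let $N:\H\to[0,\infty)$ be weakly sequentially continuous. Let $r>0$, $c\in\R$ and $u_*\in\H$ satisfy $N(u_*)<r$ and $\cJ(u_*)>c$, and put $\mathcal K:=\{N\leq r,\ \cJ\geq c\}$. Assume that
\begin{itemize}
\item[(i)] $\cJ<c$ on $\{N=r\}$;
\item[(ii)] $\mathcal K$ contains no critical point of $\cJ$;
\item[(iii)] $\sup_{\mathcal K}\cJ<\sup_\H\cJ$.
\end{itemize}
Then the component $\Omega$ of $u_*$ in $\{\cJ>c\}$ is contained in $\mathcal K$ and is a trap at infinity.
\end{prop}

\begin{proof}[Proof of Proposition \ref{crit}]
By (i), the connected set $\Omega$ lies in $\{N<r\}$. A solution starting in $\Omega$ is global by Lemma \ref{basic}(iii). It stays in $\Omega$ because $\frac{d}{ds}\cJ(\Pi)=\Vert\nabla\cJ(\Pi)\Vert_\H^2$. The right-hand side is integrable and Lipschitz in $s$, so it tends to zero.

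Suppose that $\Pi(s_k)$ is bounded for some $s_k\to\infty$. A subsequence converges weakly. By Lemma \ref{basic}(i) and \eqref{grad}, its limit is a critical point in $\mathcal K$, contrary to (ii).
\end{proof}

\begin{rem}
In \cite{LR}, convergence to the critical set is deduced from $\nabla\cJ(\Pi(s))\to0$. This is the step that fails below. The phenomenon is a critical point at infinity, in the terminology of Bahri \cite{Bah}.
\end{rem}

\subsection{Divergence in the absence of singular controls}\label{sec:main}

This subsection is devoted to the following theorem.

\begin{theo}\label{main}
For each $n\geq48$ there is $T_0>0$ with the following property. For all $T\geq T_0$ and $\kappa\in(0,1/2)$, there exist $H_0,H_1\in\su(n)$, a pure state $\rho_0$ and a rank-one projector $\theta$ such that
\begin{itemize}
\item[(i)] \eqref{sys} is controllable in time $T_0$;
\item[(ii)] every control in $\H$ is regular;
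\item[(iii)] $u=0$ belongs to a trap at infinity on which $\cJ<\kappa$.
\end{itemize}
These properties persist under small perturbations of $H_0$, of the Hermitian matrix $\theta$, and of $\rho_0$ among pure states.
\end{theo}

\begin{rem}
By (i), the maximum of $\cJ$ is $1$ for the unperturbed $\theta$. By (ii), $\End$ is open, so every local maximum of $\cJ$ is global. We may also perturb $\theta$ so that its spectrum is simple. Then $J$ is a Morse function on $\O(\rho_0)$ with a single local maximum and a single local minimum, which is what the convergence argument of \cite{LR} takes from ({\bf H1}).
\end{rem}

The system has two parts. Six levels carry a relative phase that nearby fields can only push the wrong way, and this produces the barrier. The other levels are barely populated. They force a singular control to follow a nodal line of some $F_\beta$ with $\beta$ blocking.

Take an orthonormal basis of $\C^n$ consisting of $f_1,\dots,f_6$ and of vectors $g_{c,j}$, where $c\in\{0,1,2\}$, $1\leq j\leq n_c$, $n_1=n_2=14$ and $n_0=n-34$. Put
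\begin{align*}
e_+&:=(f_1+f_2+f_3)/\sqrt3,& v_+&:=f_1-2f_2+f_3,\\
e_-&:=(f_4+f_5+f_6)/\sqrt3,& v_-&:=f_4-2f_5+f_6,
\end{align*}
and $g_c:=\sum_jg_{c,j}$. Fix real numbers $\omega_{c,j}$ which, together with $1$, are rationally independent. Let $\mu:=(1,2,3,1,2,3)$. For a rational $\lambda>0$ and an integer $M\geq1$, define diagonal matrices by
\begin{align*}
Bf_a&=\lambda\mu_af_a,& Bg_{c,j}&=\alpha_cg_{c,j},\\
Df_a&=0,& Dg_{c,j}&=(Md_c+\omega_{c,j})g_{c,j}.
\end{align*}
With $x\circ y:=xy^\dagger+yx^\dagger$, let
\begin{align*}
V&:=\sum_{c<c'}g_c\circ g_{c'}+v_+\circ g_{0,1}+v_-\circ g_{0,2},\\
W&:=\sum_{a=1}^6\sum_{c=1}^2f_a\circ(g_{c,2a-1}+g_{c,2a}),\\
Z&:=e_+e_+^\dagger-e_-e_-^\dagger,\\
A&:=KD+V+\e Z+\eta W.
\end{align*}
We take for $H_0$ and $H_1$ the traceless parts of $iA$ and $iB$, and for $\rho_0$ the projector on
$$\psi_0:=\psi_*+\delta(g_0+g_1+g_2),\qquad\psi_*:=(e_++e_-)/\sqrt2.$$
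The parameters $\e,\delta,\eta,\lambda\in(0,1]$ will be small and $K$ will be large. Up to a scalar phase, $U=RY$, where
\begin{equation}\label{frame}
\begin{aligned}
R(t)&:=\exp i\big(KtD+\varphi(t)B\big),\\
\dot Y&=iR^\dagger(V+\e Z+\eta W)R\,Y,\qquad Y(0)=\Id.
\end{aligned}
\end{equation}

We begin with controllability. The proof uses the familiar method of exciting one resonant transition at a time; see for instance \cite{Cha}.

\begin{prop}\label{control}
There are $T_0\geq1$ and $\e_0>0$, depending only on $n$, with the following property. If $\e,\eta\leq\e_0$ and $K$ is large enough in terms of $\lambda$ and $M$, then \eqref{sys} is controllable in time $T_0$. It remains so for all nearby $H_0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{control}]
Call a pair $\{p,q\}$ of basis vectors an edge if $V_{pq}\neq0$. The resulting graph is connected. Hence the matrices $i(\zeta V_{pq}\,p)\circ q$, with $\{p,q\}$ an edge and $|\zeta|=1$, generate $\su(n)$. This family is stable under change of sign.

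Products of exponentials of members of the family exhaust $\SU(n)$, and some such product is a submersion at some point as a function of its times \cite[Ch. 2, 3]{Jur}. Cover $\SU(n)$ by finitely many translates of its local image, and concatenate the products involved. We obtain members $X_1,\dots,X_k$ and $L>0$ such that
$$\Phi(s):=e^{s_kX_k}\cdots e^{s_1X_1}$$
takes each value in $\SU(n)$ at some regular point of $(-L,L)^k$. By compactness and Brouwer's theorem, there is $\gamma_0>0$ such that every continuous map $[-L,L]^k\to\SU(n)$ within uniform distance $\gamma_0$ of $\Phi$ is onto. These choices involve only $V$. Put $T_0:=kL+1$.

Let first $\e=\eta=0$. For an edge, set
$$\nu_{pq}:=\frac{D_{pp}-D_{qq}}{B_{pp}-B_{qq}}.$$
The nonzero entries of $D$ are rationally independent and $\lambda$ is rational. So these numbers are nonzero and differ from edge to edge. On a time interval where $\varphi=-K\nu_{pq}t+\varphi_0$, the entries of $R^\dagger VR$ on the edge $\{p,q\}$ are constant, with a phase that $\varphi_0$ sets freely. All other entries oscillate at nonzero frequencies proportional to $K$. Where $\varphi=0$, all entries oscillate.

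Divide $[0,kL]$ into $k$ slots of length $L$. In slot $j$, select $X_j$ in this way for a time $(L+s_j)/2$, and $-X_j$ for the remaining time. Put $\varphi=0$ outside $[0,kL]$. The primitives of the oscillating entries are $O(1/K)$. An integration by parts then gives $Y(T_0)\to\Phi(s)$ uniformly in $s$ as $K\to\infty$.

For fixed $K$, replace $\varphi(t)$ by its mean over $[t-\sigma,t]$, with $\sigma<1$. The new function vanishes at $0$ and $T_0$. Its derivative is a square integrable control that depends continuously on $s$. The resulting change in $Y(T_0)$ tends to zero with $\sigma$, uniformly in $s$.

Restoring $\e$ and $\eta$ changes $Y(T_0)$ by at most $(\e+\eta\Vert W\Vert)T_0$. We can therefore keep $s\mapsto Y(T_0)$ within $\gamma_0/2$ of $\Phi$. Since $\varphi(T_0)=0$, the matrix $U(T_0)Y(T_0)^{-1}$ does not depend on $s$, and controllability follows. The last assertion follows from Lemma \ref{basic}(ii).
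\end{proof}

Next comes the barrier. Let $\vartheta(t)\in(-\pi,\pi]$ be congruent to $\lambda\varphi(t)$ modulo $2\pi$, and set
$$N(u)^2:=\int_0^T\vartheta(t)^2dt+\vartheta(T)^2.$$
By Lemma \ref{basic}(i), $N$ is weakly sequentially continuous. For $a_0\in(0,\pi/2)$, let $\theta$ be the projector on
$$\psi_f:=\big(e^{i(\e T+a_0)}e_++e^{-i(\e T+a_0)}e_-\big)/\sqrt2.$$
A relative phase governed by a splitting of order $1/T$ also underlies the singular trap of \cite[Ex. 3.3]{dFS}.

\begin{prop}\label{barrier}
Fix $T$ and $a_0$, and take $\delta=\eta=0$. For each small enough $\e>0$ there are $r,c_1>0$, independent of $K,M,\lambda$, such that
$$\sqrt{\cJ(u)}\leq\cos a_0-c_1N(u)^2\quad\text{whenever }N(u)\leq r.$$
Moreover, $\cJ(0)=\cos^2a_0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{barrier}]
The constants $c,C>0$ below depend only on $a_0$. Let $\mathcal E$ be the span of $e_+$ and $e_-$, and put $k(t):=(1+2\cos\vartheta(t))/3$. We have
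$$\langle e_\pm,Re_\pm\rangle=e^{2i\vartheta}k,\qquad|\langle v_\pm,Re_\pm\rangle|=\tfrac{2}{\sqrt3}(1-\cos\vartheta).$$
Hence $R^\dagger(V+\e Z)R\,e_\pm$ is the sum of $\pm\e k^2e_\pm$ and a vector of $\mathcal E^\perp$ of norm at most $C(\e|\vartheta|+\vartheta^2)$. The integral $\sigma$ over $[0,T]$ of the norm of the block coupling $\mathcal E$ to $\mathcal E^\perp$ therefore satisfies
$$\sigma\leq C(\e\sqrt T\,N+N^2).$$
By variation of constants, the component of $Y(t)\psi_*$ in $\mathcal E^\perp$ has norm at most $\sigma$. The component of $Y(T)\psi_*$ in $\mathcal E$ is then within $\sigma^2$ of
$$\big(e^{i\e(T-I)}e_++e^{-i\e(T-I)}e_-\big)/\sqrt2,\qquad I:=\int_0^T(1-k^2)\,dt.$$
Up to a phase, $R(T)^\dagger\psi_f$ is the sum of $k(T)\psi_f$ and a vector of $\mathcal E^\perp$ of norm at most $C|\vartheta(T)|$. Consequently
$$\sqrt{\cJ(u)}\leq|k(T)\cos(a_0+\e I)|+\sigma^2+C\sigma|\vartheta(T)|.$$
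Now $c\vartheta^2\leq1-k^2\leq C\vartheta^2$. For small $N$, Young's inequality gives
\begin{align*}
\sqrt{\cJ(u)}-\cos a_0&\leq-c\,\e\int_0^T\vartheta^2dt-c\,\vartheta(T)^2+C\sigma^2\\
&\leq(-c\,\e+C\e^2T+CN^2)N^2.
\end{align*}
It suffices to take $\e T$ small and then $r$ small. For $u=0$ we have $\sigma=I=0$ and $k=1$, which gives the value of $\cJ(0)$.
\end{proof}

It remains to rule out singular controls. Let $y=(y_{c,j})\in\C^{n-6}$ and $\xi\in\C^6$. For families $z=(z_{c,j})$ and $\zeta=(\zeta_a)$ of complex numbers of modulus one, put
$$\Psi_c:=\sum_jz_{c,j},\qquad X_c:=\sum_jy_{c,j}z_{c,j}.$$
For $c=1,2$ and $1\leq a\leq7$, put $\Psi_{c,a}:=z_{c,2a-1}+z_{c,2a}$. Define the triple $\beta(y,\xi,z,\zeta)$ by
\begin{equation}\label{beta}
\begin{aligned}
\beta_{0c}&:=X_0\overline\Psi_c+\Psi_0\overline X_c+\sum_{a=1}^6\xi_a\zeta_a\overline\Psi_{c,a},\quad c=1,2,\\
\beta_{12}&:=X_1\overline\Psi_2+\Psi_1\overline X_2.
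\end{aligned}
\end{equation}

\begin{lemma}\label{pattern}
Let $(y,\xi)\neq0$ satisfy
\begin{equation}\label{constr}
\im\sum_{c,j}y_{c,j}=0,\qquad\re\sum_{c,j}\alpha_cy_{c,j}=0.
\end{equation}
Then there is $z$ such that $\beta(y,\xi,z,\zeta)$ is blocking for all $\zeta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pattern}]
A sum of two or more numbers of modulus one can take any value in the unit disc. We distinguish three cases.

\emph{Case 1: $\xi_a\neq0$ for some $a$.} Choose $\Psi_0=0$. For $c=1,2$, choose $\Psi_{c,a}=-\Psi_{c,7}=s_c\in(0,1)$, and let the other pair sums vanish. All $\Psi_c$ are then zero, and $\beta=\xi_a\zeta_a(s_1,s_2,0)$. Lemma \ref{block}(i) applies for a suitable ratio $s_1/s_2$.

\emph{Case 2: $\xi=0$, and $j\mapsto y_{c,j}$ is nonconstant for some $c$.} For each $c$, let $(z_{c,j})_j$ be an ordering of the $n_c$-th roots of unity. At this point $\Psi_c$ vanishes and is a submersion onto $\C$. Exchanging $z_{c,j}$ and $z_{c,j'}$ changes $X_c$ if $y_{c,j}\neq y_{c,j'}$. So we may assume $(X_0,X_1,X_2)\neq0$.

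Given $w\in\C^3$, there are nearby points $z(\sigma)\to z$ at which $\Psi_c=\sigma w_c$, for $\sigma\downarrow0$. Along them, $\beta/\sigma$ tends to the triple
$$\hat\beta_{cc'}:=X_c\overline w_{c'}+w_c\overline X_{c'}.$$
Since blocking triples form an open cone, it is enough to make $\hat\beta$ blocking.
\begin{itemize}
\item If only one $X_c$ is nonzero, the two entries involving $c$ are arbitrary and the third is zero. Use Lemma \ref{block}(i).
\item If only one $X_c$ is zero, take $w_c=1$. The two entries involving $c$ are nonzero, and the other components of $w$ give the third any value. Use Lemma \ref{block}(ii).
\item If no $X_c$ is zero, take $w_c=s_cX_c$ with $s_c$ real. Then $\hat\beta_{cc'}=(s_c+s_{c'})X_c\overline X_{c'}$, and the three moduli are arbitrary. Use Lemma \ref{block}(i).
\end{itemize}

\emph{Case 3: $\xi=0$ and $y_{c,j}=y_c$ for all $c,j$.} Now $\beta_{cc'}=(y_c+\overline y_{c'})\Psi_c\overline\Psi_{c'}$. Suppose two of the coefficients $y_c+\overline y_{c'}$ vanish. Then the $y_c$ have equal imaginary parts, and real parts of equal modulus. Since $\alpha_0=0$ and $\alpha_1\neq\pm\alpha_2$, \eqref{constr} forces $y=0$, which is excluded.

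So two coefficients are nonzero. Let $c$ be their common index. Take $\Psi_c=1$ and $\Psi_{c'}=\sigma w_{c'}$ for $c'\neq c$. As $\sigma\downarrow0$, $\beta/\sigma$ tends to a triple with one zero entry and two arbitrary ones, and Lemma \ref{block}(i) applies.
\end{proof}

\begin{prop}\label{regular}
There are an integer $M$ and $c_0>0$, depending only on $n$ and the $\omega_{c,j}$, such that every control is regular whenever $T\geq1$ and
\begin{equation}\label{scales}
\eta\leq c_0\delta,\qquad\lambda\leq c_0\eta\delta,\qquad1/K\leq c_0\eta\delta.
\end{equation}
This remains true for all nearby $H_0$ and $\psi_0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{regular}]
We first make Lemma \ref{pattern} uniform. The unit vectors $(y,\xi)$ satisfying \eqref{constr} form a compact set, and so do the families $\zeta$. The forward orbit $z(s):=(e^{is\omega_{c,j}})$ is dense in its torus. A finite covering therefore yields $\gamma,\ell,s_*>0$ with the following property:
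\begin{itemize}
\item[($*$)] for every unit vector $(y,\xi)$ satisfying \eqref{constr} up to an error $\gamma$, there is $s\in[0,s_*]$ such that $\beta(y,\xi,z(s),\zeta)$ is $(\gamma,\ell)$-blocking for all $\zeta$.
\end{itemize}
These constants, and those implied by $O(\cdot)$ below, are independent of $M,K,\e,\delta,\eta,\lambda$ and of the control.

Suppose $u$ is singular. Then there is a nonzero $\chi\perp\psi_0$ such that
$$h(t):=\re\langle U(t)\chi,BU(t)\psi_0\rangle\equiv0.$$
Adding a real multiple of $i\psi_0$ to $\chi$ leaves $h$ unchanged and keeps $\chi\neq0$. Put
$$y_{c,j}:=\langle g_{c,j},\chi\rangle,\qquad\xi_a:=\eta\langle f_a,\chi\rangle.$$
After such an addition and a rescaling, the first equation of \eqref{constr} holds and $(y,\xi)$ is a unit vector. In particular $|\chi|\leq1/\eta$. The identity $h(0)=0$ gives the second equation up to $O(\lambda/(\eta\delta))$. So ($*$) applies when $c_0$ is small.

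The control drops out of the derivative of $h$:
$$0=\dot h(t)=\re\langle U(t)\chi,i[B,A]U(t)\psi_0\rangle.$$
The right-hand side is continuous, so this holds for every $t$. Since $[B,D]=0$ and $Y(t)=\Id+O(t)$, replacing $U$ by $R$ costs $O(t/\eta)$. The commutators of $B$ with $Z$, $v_+\circ g_{0,1}$ and $v_-\circ g_{0,2}$ are $O(\lambda)$, so they contribute $O(\lambda/\eta)$.

Each remaining term of $A$ is a multiple of some $x\circ x'$ with $Bx=bx$ and $Bx'=b'x'$. The contribution of $x\circ x'$ is
$$(b-b')\,\im\Big(\langle x,R\chi\rangle\overline{\langle x',R\psi_0\rangle}+\langle x,R\psi_0\rangle\overline{\langle x',R\chi\rangle}\Big).$$
For the terms of $\eta W$, with $x=f_a$, the second product contributes $O(\eta)$. Put $\tau:=KMt$, $\zeta_a(t):=e^{i\lambda\mu_a\varphi(t)}$ and $\beta(t):=\beta(y,\xi,z(Kt),\zeta(t))$. We have $\langle g_c,R\chi\rangle=e^{ip_c}X_c$ and $\langle g_c,R\psi_0\rangle=\delta e^{ip_c}\Psi_c$. Summing and dividing by $\delta$, we obtain
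\begin{equation}\label{nodal}
F_{\beta(t)}(\tau,\varphi(t))=O\Big(\frac\eta\delta+\frac{\lambda+t}{\eta\delta}\Big).
\end{equation}

Take $s$ from ($*$) and put $t_0:=s/K$. Follow the continuous path $t\mapsto(KMt,\varphi(t))$ from $t_0$ until it first reaches distance $\ell$ from its starting point. This happens by the time $(s_*+\ell)/K$, which is at most $1$ if $c_0$ is small. Along this piece, $Kt$ varies by at most $\ell/M$ and $\varphi$ by at most $\ell$. Thus $\beta(t)-\beta(t_0)=O(1/M+\lambda)$. By \eqref{scales} and \eqref{nodal},
$$|F_{\beta(t_0)}|=O(1/M+c_0)$$
along the piece. For $M$ large and $c_0$ small this is less than $\gamma/2$, which contradicts ($*$).

Changing $A$ and $\psi_0$ by a small amount $\varrho$ adds $O(\varrho/(\eta\delta))$ to the errors in \eqref{constr} and \eqref{nodal}. The contradiction therefore persists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
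Take $T_0,\e_0$ from Proposition \ref{control} and $M,c_0$ from Proposition \ref{regular}. Choose $a_0$ with $\cos^2a_0=\kappa/2$, and then $\e\leq\e_0$ and $r$ as in Proposition \ref{barrier}. There is $b\in(0,\kappa/8)$ such that, for $\delta=\eta=0$ and all $K,\lambda$,
\begin{gather*}
\cJ(0)=\kappa/2,\qquad\cJ\leq\kappa/2\ \text{ on }\{N\leq r\},\\
\cJ\leq\kappa/2-4b\ \text{ on }\{N=r\}.
\end{gather*}
Choose $\delta>0$, and then $\eta\leq\min(\e_0,c_0\delta)$, so small that $\cJ$ changes by less than $b/2$ on all of $\H$. By Lemma \ref{basic}(ii), this choice is independent of $K$ and $\lambda$. Finally choose a rational $\lambda$, and then $K$, according to \eqref{scales} and Proposition \ref{control}. This gives (i) and (ii).

By (ii), the critical values of $\cJ$ are eigenvalues of $\theta$. With $c:=\kappa/2-2b$, we have $\kappa/4<\cJ<\kappa/2+b$ on $\{N\leq r,\ \cJ\geq c\}$. This set therefore contains no critical point. Proposition \ref{crit} applies with $u_*=0$ and gives (iii).

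Small perturbations of $H_0,\psi_0,\theta$ preserve (i) and (ii). They keep the total change of $\cJ$ below $b$, and the eigenvalues of $\theta$ close to $0$ and $1$. So they preserve (iii).
\end{proof}

\subsection{Divergence for an open set of ensembles}

The previous barrier uses integer relations among the eigenvalues of $H_1$. We now show that traps at infinity need no such relation. Apart from the notation of Sections I and II, symbols are defined afresh.

\begin{theo}\label{robust}
For each $n\geq5$ there are $T_0,\Delta>0$ with the following property. For every $T\geq T_0$ there is a nonempty open set of data $(H_0,H_1,\rho_0,\theta)$ for which
\begin{itemize}
\item[(i)] ({\bf H1}) holds and \eqref{sys} is controllable in time $T_0$;
\item[(ii)] there is a trap at infinity on which $\cJ\leq\max\cJ-\Delta$ and all of whose elements are regular.
\end{itemize}
\end{theo}

Write $\su(n)=\mk\oplus\mm$, where $\mk$ consists of the real matrices and $\mm$ of the purely imaginary ones. The sum is orthogonal, $[\mk,\mm]\subset\mm$ and $[\mm,\mm]\subset\mk$. Let $\mt\subset\mm$ be the diagonal subalgebra. With $S$ the cyclic shift of $\C^n$, set
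$$E:=S-S^{-1}\in\mk,\qquad Q:=i\sum_{j=2}^{n-2}S^j\in\mm.$$
These matrices commute and have zero diagonal. The graph of $E$ is the $n$-cycle. That of $Q$ is its complement, which is connected since $n\geq5$. In particular, $\ad_Q$ is injective on $\mt$.

\begin{lemma}\label{pair}
There are a positive definite density matrix $\rho_*$ and a Hermitian $\theta_*$, both with simple spectrum, and $\kappa>0$, such that $\mathfrak p(\rho_*)\cap\mt=\{0\}$ and $G(W):=\tr(W\rho_*W^\dagger\theta_*)$ satisfies
\begin{equation}\label{taylor}
G(e^X)=G(\Id)+\kappa\langle Q,X\rangle+q(X)+O(|X|^3),
\end{equation}
where the quadratic form $q$ is negative definite on $\mm$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pair}]
Conjugate a diagonal density matrix with distinct positive entries by $e^{\sigma Q}$, with $\sigma>0$ small, and call the result $\rho_*$. Its centralizer $e^{\sigma\ad_Q}\mt$ is orthogonal to $Q$ and close to $\mt$. Hence $Q\in\mathfrak p(\rho_*)$ and $\mathfrak p(\rho_*)\cap\mt=\{0\}$.

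For $\nu\in\mt$, the $\mk$-component of $e^{\sigma\ad_Q}\nu$ is $\sigma[Q,\nu]+O(\sigma^2|\nu|)$. So the centralizer meets $\mm$ only at $0$.

Choose a Hermitian $\theta_1$ with $[\theta_1,\rho_*]=Q$, and put $\theta_*:=\rho_*+\kappa\theta_1$. The linear term of $G(e^X)$ is $\langle[\theta_*,\rho_*],X\rangle=\kappa\langle Q,X\rangle$. At $\kappa=0$ the quadratic term is $-\frac12|[X,\rho_*]|^2$, which is negative definite on $\mm$. It stays so for small $\kappa$.
\end{proof}

Fix $H_1\in\mt$ such that the differences of its diagonal entries, over ordered pairs of distinct indices, are pairwise distinct. Fix $\varphi_0$ such that $\Gamma_0:=e^{-\varphi_0H_1}$ is not scalar. The reference data are $H_1$ and
$$H_0:=E+\e Q,\quad\rho_0:=\Gamma_0\rho_*\Gamma_0^\dagger,\quad\theta:=e^{TH_0}\theta_*e^{-TH_0}.$$
For a control $u$, let $\Gamma(t):=e^{\varphi(t)H_1}\Gamma_0$. Choose measurably a shortest $\nu(t)\in\mt$ such that $\Gamma(t)e^{-\nu(t)}$ is scalar. Thus $|\nu(t)|$ is the distance from $\Gamma(t)$ to the center of $\SU(n)$ within the diagonal torus. The function
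$$N(u):=\Big(\int_0^T|\nu(t)|^2dt+|\nu(T)|^2\Big)^{1/2}$$
is weakly sequentially continuous. Writing $U\Gamma_0=\Gamma Y$, we get
\begin{equation}\label{reduced}
\begin{gathered}
\dot Y=(e^{-\ad_\nu}H_0)Y,\qquad Y(0)=\Id,\\
\cJ(u)=G(W),\qquad W:=e^{-TH_0}e^{\nu(T)}Y(T).
\end{gathered}
\end{equation}
In particular $W=\Id+O(N)$. With $\Gamma_0$ kept fixed, these definitions and formulas make sense for any $H_1\in\mt$.

\begin{prop}\label{second}
Fix $T$. For each small enough $\e>0$ there are $r_0,c_1>0$ such that, for every $H_1\in\mt$,
$$G(W)\leq G(\Id)-c_1N(u)^2\quad\text{whenever }N(u)\leq r_0.$$
\end{prop}

The proof is given in the Appendix.

\begin{lemma}\label{local}
Fix $T,\e>0$. There is $r_1>0$ such that every control with $N(u)\leq r_1$ is regular, for all data close to the reference data and with $H_1\in\mt$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{local}]
Otherwise there are data tending to the reference data, singular controls $u_k$ with $N(u_k)\to0$, and unit matrices $P_k$ satisfying \eqref{sing}. We may assume $P_k\to P\in\mathfrak p(\rho_0)$.

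There are times $t_k\to0$ with $|\nu_k(t_k)|\to0$. Since $\Gamma_0$ is not scalar, $|\varphi_k(t_k)|$ is bounded away from zero. Along a subsequence, $\varphi_k([0,t_k])$ therefore contains a fixed nontrivial interval $I$.

Differentiate \eqref{sing}, use $U(t)=e^{\varphi(t)H_1}+O(t)$, and pass to the limit. This gives
$$\langle P,e^{-xH_1}[H_1,H_0]e^{xH_1}\rangle=0,\qquad x\in I.$$
The frequencies in this exponential sum are distinct, and no off-diagonal entry of $H_0$ vanishes. Hence $P\in\mt$. But $\mathfrak p(\rho_0)\cap\mt=\{0\}$, by Lemma \ref{pair} and because $\Gamma_0$ is diagonal. This contradicts $|P|=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
Polynomials in $\ad_{H_1}$ separate the entries of $E$ belonging to different edges of the cycle, and produce both phases on each edge. So $E$ and $H_1$ generate $\su(n)$. By \cite[Th. 2.1]{dFS}, a generating pair has a neighborhood in which all systems are controllable in one common time $T_0$. By \eqref{taylor}, $\Id$ is not critical for $G$, so
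$$\Delta:=\tfrac14\big(\max G-G(\Id)\big)>0.$$

Given $T\geq T_0$, take $\e$ so small that $(H_0,H_1)$ is interior to this neighborhood and Proposition \ref{second} applies. Take $r\leq\min(r_0,r_1)$ so small that $|[\End(u),\theta]|$ has a positive lower bound on $\{N\leq r\}$. This is possible, uniformly in $H_1\in\mt$, because $W=\Id+O(N)$ and $[\rho_*,\theta_*]\neq0$.

Let $b:=\min(\Delta,c_1r^2/4)$. Let $u_*$ be a pulse of area $\varphi_0$ and constant height on a short interval $[0,\sigma]$. For small $\sigma$ we have $N(u_*)<r$ and $\cJ(u_*)>G(\Id)-b$.

Consider now data close to the reference data. Conjugating all four matrices by a unitary close to $\Id$, we may assume that $H_1$ is diagonal. This affects neither $\cJ$ nor regularity. The estimates above hold for every diagonal $H_1$, and the two inequalities for $u_*$ persist by continuity. By Lemma \ref{basic}(ii), the changes in $H_0,\rho_0,\theta$ alter $\End$ and $\cJ$ uniformly little. We take the change in $\cJ$ to be less than $b$.

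On $\{N\leq r\}$, all controls are then regular, none is critical, and $\cJ\leq\max\cJ-\Delta$. On $\{N=r\}$ we have $\cJ<G(\Id)-3b$. Proposition \ref{crit} applies with $c:=G(\Id)-2b$.
\end{proof}

\section{Conclusion}\label{concl}

Controllability, unconstrained fields and the absence of singular controls determine the critical points of a quantum control landscape. Theorem \ref{main} shows that they do not determine the outcome of a gradient search, because superlevel sets can be disconnected. Theorem \ref{robust} shows that, at a given final time, perturbing the model need not remove the obstruction. A convergence theorem for \eqref{flow} therefore requires information on controls of large norm.

Two limitations should be kept in mind. First, no example here is shown to satisfy ({\bf H1}) and ({\bf H2}) together: the state in Theorem \ref{main} is pure, and Theorem \ref{robust} gives regularity only in the trapping region. Second, the systems depend on $T$. Whether one fixed generic system can have traps at infinity at arbitrarily large final times is left open. No attempt was made to minimize the dimensions $48$ and $5$.

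\appendix[Proof of Proposition \ref{second}]

All constants below may depend on $T$, but not on $\e\in(0,1]$ or on $\nu$. The matrix $e^{-tH_0}Y(t)$ has generator
\begin{align*}
B(t)&:=e^{-t\ad_{H_0}}(e^{-\ad_\nu}H_0-H_0)=B_1(t)+O(|\nu|^2),\\
B_1(t)&:=e^{-t\ad_{H_0}}[H_0,\nu(t)].
\end{align*}
Put $a:=e^{-T\ad_{H_0}}\nu(T)$. For small $N$, the Magnus and Campbell--Hausdorff expansions give $W=e^X$, with
\begin{equation}\label{magnus}
\begin{aligned}
X&=a+\int_0^TB\,dt+\tfrac12X_2+O(N^3),\\
X_2&:=\Big[a,\int_0^TB_1\Big]+\int_0^T\Big[B_1(t),\int_0^tB_1\Big]dt.
\end{aligned}
\end{equation}

Introduce the $\mm$-valued functions
\begin{gather*}
m(t):=e^{-t\ad_E}\nu(t),\qquad x(t):=\int_0^t[E,m(s)]\,ds,\\
y(t):=\int_0^t\big(m(s)-s\dot x(s)\big)ds,
\end{gather*}
and let $\xi:=m(T)+x(T)\in\mm$. Since $E$ and $Q$ commute,
\begin{align*}
B_1&=\dot x+\e[Q,\dot y]+O(\e^2|\nu|),\\
a&=m(T)-\e T[Q,m(T)]+O(\e^2N).
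\end{align*}
In particular,
\begin{equation}\label{lin}
X=\xi+O(\e N+N^2).
\end{equation}

We now compute $\langle Q,X\rangle$. The matrix $Q$ commutes with $H_0$ and is orthogonal to $\mt$, so $\langle Q,a\rangle=0$. It is also orthogonal to $e^{-\ad_\nu}E$, because their supports are disjoint. Therefore
$$\langle Q,B\rangle=\e\langle Q,e^{-\ad_\nu}Q-Q\rangle=-\tfrac\e2|w|^2,$$
where
$$w:=e^{-t\ad_E}(e^{-\ad_\nu}Q-Q)=[Q,m]+O(|\nu|^2).$$

For $P,P'\in\su(n)$, write
$$(P,P')_Q:=\langle[Q,P],[Q,P']\rangle=\langle Q,[P,[Q,P']]\rangle.$$
The terms of order zero in $\e$ drop out of $\langle Q,X_2\rangle$, because $Q\perp[\mm,\mm]$. The coefficient of $\e$ is
$$(m(T),y(T)+Tx(T))_Q+\int_0^T\big((\dot x,y)_Q-(\dot y,x)_Q\big)dt.$$
Integrating by parts, with $\dot y=m-t\dot x$, we turn this into
$$(\xi,y(T)+Tx(T))_Q-\int_0^T\big(2(m,x)_Q+(x,x)_Q\big)dt.$$
Replacing $[Q,m]$ by $w$ in the integral costs $O(N^3)$. With $z:=w+[Q,x]$, the terms combine into a square:
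\begin{equation}\label{square}
\langle Q,X\rangle=-\frac\e2\int_0^T|z|^2dt+O(\e|\xi|N+\e^2N^2+N^3).
\end{equation}

The graph of $Q$ is connected. So on the diagonal torus the map $\Gamma\mapsto\Gamma^\dagger Q\Gamma-Q$ vanishes only at the center, and its differential is injective there. As $\nu$ is a shortest representative, $|\nu|\leq C|w|$. Hence
$$|\nu(t)|\leq C|z(t)|+C\int_0^t|\nu|.$$
Gronwall's inequality gives $\int_0^T|\nu|^2\leq C\int_0^T|z|^2$. Since also $|\nu(T)|\leq|\xi|+|x(T)|$, we obtain
\begin{equation}\label{coerc}
N^2\leq C\Big(\int_0^T|z|^2dt+|\xi|^2\Big).
\end{equation}

Insert \eqref{lin} and \eqref{square} into \eqref{taylor}. The form $q$ is negative definite on $\mm$, so Young's inequality absorbs the error terms containing $|\xi|$:
$$G(W)-G(\Id)\leq-\frac{\kappa\e}2\int_0^T|z|^2dt-c|\xi|^2+C(\e^2+N)N^2.$$
By \eqref{coerc}, the right-hand side is at most $(-c'\e+C\e^2+CN)N^2$ for some $c'>0$. Choosing $\e$ small, and then $r_0$ small, completes the proof.\hfill$\square$

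\end{document}
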